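# Discretization-Free Filtering and Score Estimation from Finitely Many Values of a Continuous Observation Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elliptic diffusion is observed continuously in white noise. Beskos, Crisan, Jasra, Kantas and Ruzayqat defined a particle approximation of the score function directly on path-space, and then discretized it in time. We ask whether a bias is unavoidable when the observation path $y$ can be read only at finitely many times. For every non-constant observation function, we prove that no such algorithm samples from the filter for almost every $y$. Nor can one produce a non-negatively weighted sample that is unbiased for the unnormalized filter. The second obstruction disappears under a change of dominating measure. We construct a factor $c(y)$, free of the state and of the parameter, and a positive unbiased estimator of $c(y)$ times the kernel of the Zakai equation. Its cost has all moments and does not depend on the data. The resulting particle method estimates the continuous-time score with $\mathbb L_r$ error $\mathcal O(N^{-1/2})$, where $N$ is the number of particles. The diffusion coefficient may depend on both the state and the parameter.

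**Keywords**: Nonlinear Filtering, Score Function, Particle Filter, Non-Negative Unbiased Estimation.

**AMS subject classifications**: 60G35, 65C05, 65C35, 60J60

## 1 Introduction

This article concerns inference for a hidden diffusion whose observations form a second diffusion. The filter, the likelihood and the score are then functionals of a whole continuous path, of which a computer can read finitely many values. The usual response is to fix a time grid and accept a bias.

Beskos et al. [4] postpone this step for as long as possible. They write each unit segment of the signal in terms of its end point and a driving noise, and apply the smoother of [9] in continuous time. The outcome, [4, Algorithm 2], has no discretization bias. It is discretized nonetheless, because its weights contain stochastic integrals against the data. The authors mention in passing that unbiased methods might apply. We study the question behind that remark: *can an algorithm that reads finitely many values of the observation path be exact for the whole path?* The reading times may be random, so every part of the path can influence the law of the output.

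For the signal alone, much is known. The exact algorithm [5] and the particle filters built on it [10] need a gradient drift after reduction to unit diffusion coefficient. Randomized parametrix expansions give signed unbiased estimators in general [1, 3]. Exact simulation of multivariate diffusions was achieved in [7], and recently in [6] by a parametrix expansion on short steps. These methods use known bounds on the coefficients. In filtering, the observation path is itself a coefficient, and no finite set of its values certifies a bound on it.

For continuous observations, multilevel particle filters [14] reduce the cost of the bias, and randomizing the level [18] removes it at the price of negative values. The closest work is that of Fearnhead, Papaspiliopoulos, Roberts and Stuart [11]. They filter high-frequency data without discretization when the joint system has constant volatility and gradient drift. They use Wald's identity to obtain positive weights that are unbiased up to a common factor; see also [16]. We borrow the idea of allowing such a factor. Theirs depends on the particles and on the parameter, so it does not cancel from likelihood ratios. Ours depends on the data alone.

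### 1.1 Contributions and Organization

- No algorithm that reads finitely many values can sample from the filter (Theorem 3.1). None can give non-negative unbiased weights relative to Wiener measure, or to any sub-exponential rescaling of it (Theorem 3.2). Both results allow adaptive reading and unlimited computation.
- After an explicit rescaling, positive unbiased weights exist for every continuous path. Neither their cost nor the reading times depend on the data or on the parameter (Theorem 4.1).
- With these weights the path-space method of [4] can be run as it stands, and its error has no discretization term (Theorem 4.2).

Section 2 sets up the problem. Section 3 gives the negative results and Section 4 the construction. The proofs are in the appendices.

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, $^*$ for transposition and $\|\cdot\|_r$ for the $\mathbb L_r$ norm. The space of continuous paths $y:[0,T]\to\mathbb R^{d_y}$ with $y_0=0$ is $\mathsf C_T$. It carries the supremum norm $\|y\|$ and Wiener measure $\mathbb W$. For $I=[s,t]$ we set $|I|=t-s$ and $y[I]=y_t-y_s$. The total variation distance is $\sup_O|\mu(O)-\nu(O)|$. The constant $C$ may change from line to line.

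## 2 Problem Formulation

### 2.1 Preliminaries

Let $\Theta\subset\mathbb R^{d_\theta}$ be open and $T\in\mathbb N$. The model is
$$dY_t=h_\theta(X_t)\,dt+dB_t,\qquad dX_t=b_\theta(X_t)\,dt+\sigma_\theta(X_t)\,dW_t, \tag{1}$$
with $Y_0=0$, $X_0=x_*\in\mathbb R^d$ and independent Brownian motions $B$, $W$. Put $a_\theta=\sigma_\theta\sigma_\theta^*$. The following assumption is in force throughout, and its constants are taken to be known.

**(A1)**

(i) There are $0<\underline a\le\bar a$ such that all eigenvalues of $a_\theta(x)$ lie in $[\underline a,\bar a]$.

(ii) The functions $a_\theta,b_\theta,h_\theta,\nabla_xh_\theta,\nabla_x^2h_\theta$ exist and are continuously differentiable in $\theta$. They and their $\theta$-gradients are bounded and Lipschitz in $x$, uniformly in $\theta$.

Let $\bar h$ bound $h_\theta$ and $\nabla_\theta h_\theta$, and let $\mathcal A$ be the generator of $X$. We usually drop the subscript $\theta$. For a fixed $y\in\mathsf C_T$ define
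$$Z_{s,t}(y)=\exp\Big\{h(X_t)^*y_t-h(X_s)^*y_s-\int_s^ty_r^*\,dh(X_r)-\tfrac12\int_s^t|h(X_r)|^2dr\Big\}, \tag{2}$$
and
$$\gamma_T^y(\varphi)=\mathbb E[\varphi(X_T)Z_{0,T}(y)],\qquad \pi_T^y=\gamma_T^y/\gamma_T^y(1).$$
This is Clark's robust representation [8], [2, Chapter 5]. The measure $\pi_T^Y$ is a version of the conditional law of $X_T$ given the observations, and $y\mapsto\gamma_T^y(1)$ is the density of the law of $Y$ with respect to $\mathbb W$. That density is positive, so "almost every $y$" means the same under $\mathbb W$ and under the model. The score is $\nabla_\theta\log\gamma_T^y(1)$.

For $y\in\mathsf C_1$, let $q^y(x,\cdot)$ be the continuous density of $\varphi\mapsto\mathbb E[\varphi(X_1)Z_{0,1}(y)\mid X_0=x]$; it exists by Appendix A. The functional (2) is multiplicative over intervals and unchanged when a constant is added to $y$. With $\mathbf y_k=(y_{k+t}-y_k)_{t\in[0,1]}$ and $x_0=x_*$, it follows that
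$$\gamma_T^y(\varphi)=\int\varphi(x_T)\prod_{k=0}^{T-1}q^{\mathbf y_k}(x_k,x_{k+1})\,dx_1\cdots dx_T. \tag{3}$$

### 2.2 Access to the Data

**Definition 2.1.** A *finite algorithm* draws a random seed, whose law does not depend on $y$, and then reads values $y_{t_1},y_{t_2},\dots$. Each time $t_i$, the decision to stop and the output are measurable functions of the seed and of the values read so far. For almost every $y$, it must stop with probability one.

The algorithm knows the model, and the expected number of values read may be infinite. When we count cost, we charge one unit for a value of $y$, an evaluation of a function in (A1) or of its $\theta$-gradient, an elementary real operation, or a uniform or Gaussian variate.

## 3 Obstructions in the Direct Formulation

In this section $\theta$ is fixed and $h$ is not constant. The proofs are in Appendix B.

**Theorem 3.1.** *Assume (A1) and let $\varepsilon<1/2$. There is no finite algorithm whose output has, for almost every $y$, a law within total variation distance $\varepsilon$ of $\pi_T^y$. In particular, no finite algorithm samples from the filter.*

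A random-weight particle filter needs less than this. It is enough to have a point $\widehat X$ and a non-negative weight $\mathsf w$ that together represent $\gamma_T^y$ without bias.

**Theorem 3.2.** *Assume (A1). Let $0<c(y)\le Ce^{\eta\|y\|}$ for some $C<\infty$ and some $0\le\eta<\sup_x|h(x)-h(x_*)|$. There is no finite algorithm with output $(\widehat X,\mathsf w)\in\mathbb R^d\times[0,\infty)$ such that, for almost every $y$,*
$$\mathbb E[\mathsf w\,\varphi(\widehat X)]=c(y)\,\gamma_T^y(\varphi)\quad\text{for all bounded measurable }\varphi. \tag{4}$$

The case $c\equiv1$ shows that the weights of [4, Algorithm 2] cannot be replaced by non-negative unbiased estimates that use finitely many observations.

**Remark 3.1.** Both proofs adapt ideas from the theory of Bernoulli factories. Theorem 3.1 changes the input where it is unlikely to be read, as in Jacob and Thiery [13, Theorem 2.1]. Theorem 3.2 uses a polynomial lower bound of the type found by Keane and O'Brien [15]; see also [13, Theorem 3.1]. Those results concern i.i.d. inputs and correctness for every input law in a class. Here the algorithm chooses where to read and may fail on a null set.

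## 4 Rescaled Feynman-Kac Formulation

Theorem 3.2 leaves open the use of a rapidly growing factor $c$ in (4). If $c$ depends only on $y$, it cancels from the filter, the score and all likelihood ratios. It simply replaces the dominating measure $\mathbb W$ by $c^{-1}\mathbb W$.

Sections 4.1 and 4.2 prepare an estimator for paths whose oscillation is known to be bounded. They use the randomized parametrix, as in [1, 3, 6]. The main step is Section 4.3, which removes the need for that knowledge.

### 4.1 Data Augmentation on a Short Interval

Let $v:[0,1]\to\mathbb R^{d_y}$ be piecewise continuous with $|v|\le R$, where $R\ge1$. For $I=[s,t]$, let $p_I^v(x,\cdot)$ be the continuous density of
$$P_{s,t}\varphi(x)=\mathbb E\Big[\varphi(X_t)\exp\Big\{-\int_s^tv_r^*\,dh(X_r)-\tfrac12\int_s^t|h(X_r)|^2dr\Big\}\,\Big|\,X_s=x\Big].$$
Thus $q^y(x,x')=e^{h(x')^*y_1}p^y_{[0,1]}(x,x')$.

Write $\tau=t-s$. Let $g_\tau$ be the centred Gaussian density on $\mathbb R^d$ with covariance $2\bar a\tau$ times the identity. Let $m_\tau(x,x')$ be the centred Gaussian density with covariance $\tau a(x')$, evaluated at $x'-x$. With $f=v_s^*h$, set
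$$K_{s,t}(x,x')=\Big\{\tfrac12\mathrm{Tr}\big[(a(x)-a(x'))\nabla_x^2\big]+(b-a\nabla f)(x)^*\nabla_x+\big(\tfrac12\nabla f^*a\nabla f-\mathcal Af-\tfrac12|h|^2\big)(x)\Big\}m_\tau(x,x').$$
Appendix A shows that there is $C_0\ge1$, depending only on (A1), such that
$$m_\tau\vee|\nabla_\theta m_\tau|\le C_0\,g_\tau(x'-x),\qquad |K_{s,t}|\vee|\nabla_\theta K_{s,t}|\le\tfrac12C_0\big(R\tau^{-1/2}+R^2\big)g_\tau(x'-x). \tag{5}$$
It also shows that, with $s_{k+1}=t$ and $z_{k+1}=x'$,
$$p_I^v(x,x')=m_\tau(x,x')+\sum_{k\ge1}\int_{s<s_1<\dots<s_k<t}\int m_{s_1-s}(x,z_1)\prod_{i=1}^kK_{s_i,s_{i+1}}(z_i,z_{i+1})\,dz_{1:k}\,ds_{1:k}. \tag{6}$$

To randomize (6), draw $k=k_I$ with $\mathbb P(k_I=i)=2^{-i}$, $i\ge1$. Independently, draw uniform variables $U_1,\dots,U_k$ on $(0,1)$ and a standard Brownian bridge $\beta^I$ on $I$. Set $s_i=s_{i+1}-\tau U_i^2$ for $i=k,\dots,1$. If $s_1\le s$, put $\hat p_I^v=m_\tau$. Otherwise put $z_i=x+\frac{s_i-s}{\tau}(x'-x)+\sqrt{2\bar a}\,\beta^I_{s_i}$ and
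$$\hat p_I^v(x,x')=m_\tau(x,x')+g_\tau(x'-x)\,\frac{m_{s_1-s}(x,z_1)}{g_{s_1-s}(z_1-x)}\prod_{i=1}^k\frac{4\tau U_i\,K_{s_i,s_{i+1}}(z_i,z_{i+1})}{g_{s_{i+1}-s_i}(z_{i+1}-z_i)}. \tag{7}$$
This estimator reads $v$ only at $s_1,\dots,s_k$.

### 4.2 Paths of Bounded Oscillation

Fix the constants
$$C_1=2^{1+d/2}C_0,\qquad A=\sqrt{24(1+\log C_1)},\qquad D=32\bar a(1+\log C_1).$$
Choose $\epsilon_0\in(0,1]$ such that
$$m_\tau(x,x')\ge\epsilon_0\,g_\tau(x'-x)\ge\epsilon_0^2\,g_{2\tau}(x'-x)\quad\text{whenever }|x'-x|\le\big(\sqrt D+2\sqrt{\bar a}A\big)\sqrt\tau. \tag{8}$$
Then choose an integer $n_0\ge(16C_0^2/\epsilon_0)^2$ and set $n_j=4^jn_0$.

The *level-$j$ cells* are the intervals $[t_{i-1},t_i]$, where $t_i=i/n_j$. We call $w\in\mathsf C_1$ *$j$-tame* if $|w_t-w_s|\le2^{j+1}$ whenever $s,t$ lie in the same level-$j$ cell. We write $V_j(w)=\sum_i|w_{t_i}-w_{t_{i-1}}|$.

A *level-$j$ seed* $\omega$ is generated as follows.

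1. Let $\zeta$ be a standard Brownian motion in $\mathbb R^d$, revealed only where needed. Put $\beta_t=\zeta_t-t\zeta_1$ and $\rho_I=|\beta[I]|/\sqrt{|I|}$.
2. Let $\mathcal P_0$ be the set of level-$j$ cells. Form $\mathcal P_{m+1}$ from $\mathcal P_m$ by bisecting every $I$ with $\rho_I>A$. Stop when there is no such $I$, and call the result $\mathcal P$.
3. For each $I\in\mathcal P$, independently draw the variables needed in (7).

Let $|\omega|=\sum_{I\in\mathcal P}k_I$. Let $\mathcal T(\omega)$ consist of the grid points $t_i$ and all the times at which the estimators (7) read $v$. Let $\alpha=\mathbb P(|\zeta_1|\le A/2)$ and
$$\chi(\omega)=\alpha^{-n_j}\,\mathbf 1\big\{\sqrt{n_j}\,|\zeta[I]|\le A/2\text{ for all }I\in\mathcal P_0\big\},$$
so that $\mathbb E\chi=1$. None of these objects involves $\theta$, the state or the data.

Given $x,x'$ and a $j$-tame $w$, put $\xi_t=x+t(x'-x)+2\sqrt{\bar a}\,\beta_t$, and $v_t=w_t-w_{t_{i-1}}$ for $t\in[t_{i-1},t_i)$. Define
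$$Q_j(w;\omega)=g_2(x'-x)\exp\Big\{\sum_{i=1}^{n_j}h(\xi_{t_i})^*(w_{t_i}-w_{t_{i-1}})\Big\}\prod_{I=[s,t]\in\mathcal P}\frac{\hat p_I^v(\xi_s,\xi_t)}{g_{2|I|}(\xi[I])}. \tag{9}$$
This costs $\mathcal O(|\omega|)$ and depends on $w$ only through its values on $\mathcal T(\omega)$. The following is proved in Appendix C.

**Proposition 4.1.** *Assume (A1). A level-$j$ seed is almost surely finite, and $\mathbb E[|\omega|^r]^{1/r}\le C_rn_j$ for every $r\ge1$. If $w$ is $j$-tame and $|x'-x|^2\le Dn_j$, then:*

*(i) $\mathbb E\,Q_j(w;\omega)=q^w(x,x')$;*

*(ii) $0<Q_j(w;\omega)\le g_2(x'-x)\,C_1^{n_j}\exp\{\bar hV_j(w)-|x'-x|^2/(8\bar a)\}$;*

*(iii) if $\chi(\omega)>0$, then $Q_j(w;\omega)\ge g_2(x'-x)\,(\epsilon_0^2/2)^{n_j}\exp\{-\bar hV_j(w)\}$;*

*(iv) $|\nabla_\theta\log Q_j(w;\omega)|\le\bar hV_j(w)+C|\omega|$.*

### 4.3 Change of the Dominating Measure

Now let $y\in\mathsf C_1$ be arbitrary. Let $\Pi_j$ be the projection onto the centred ball of radius $2^j$. Define $y^{(j)}\in\mathsf C_1$ by
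$$y^{(j)}_t-y^{(j)}_{t_{i-1}}=\Pi_j(y_t-y_{t_{i-1}}),\qquad t\in[t_{i-1},t_i],$$
on each level-$j$ cell. Both $y^{(j)}$ and $y^{(j-1)}$ are $j$-tame. For a level-$j$ seed, their values on $\mathcal T(\omega)$ are determined by those of $y$ on the same set.

Let $\ell(y)$ be the least $j\ge0$ such that the oscillation of $y$ on every level-$j$ cell is at most $2^j$. Then $y^{(j)}=y$ for all $j\ge\ell(y)$. A finite algorithm can never verify that this level has been reached.

One could telescope $q^{y^{(j)}}$ over $j$ and select a term at random, as in [17], but the increments have both signs. We make them positive by inflating the target at each level, in proportion to the probability that a seed notices the truncation. For $j\ge1$ define
$$\iota_j(\omega)=\mathbf 1\big\{y^{(j)}_t\ne y^{(j-1)}_t\text{ for some }t\in\mathcal T(\omega)\big\},\qquad \kappa_j=2\Big(\frac{2C_1}{\alpha\epsilon_0^2}\Big)^{n_j}\exp\{2^{j+2}\bar hn_j\},$$
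where $\omega$ is a level-$j$ seed. Set $c_0(y)=1$ and
$$c_j(y)=\prod_{i=1}^j\big(1+\kappa_i\,\mathbb E\iota_i\big),\qquad c(y)=\lim_{j\to\infty}c_j(y). \tag{10}$$
Since $\iota_i\equiv0$ for $i>\ell(y)$, the limit is a finite product. It does not depend on $x$, $x'$ or $\theta$, and it never has to be computed.

The full seed $\boldsymbol\omega$ consists of independent level-$j$ seeds $\omega_j,\omega_j',\omega_j''$ for $j\ge0$, and an independent integer $J\ge1$ with $\mathbb P(J\ge j)=2^{1-j^2}$. Write $\mu_j=\mathbb P(J=j)$, so that $\mu_j\ge2^{-j^2}$. Let $j_0$ be the least $j\ge0$ with $|x'-x|^2\le Dn_j$. Set
$$\hat c_j=\prod_{i=1}^j\big(1+\kappa_i\iota_i(\omega_i'')\big),$$
$$S_j=\kappa_jQ_j(y^{(j)};\omega_j')+\chi(\omega_j')\big\{Q_j(y^{(j)};\omega_j)-Q_j(y^{(j-1)};\omega_j)\big\},\qquad j>j_0.$$
Our estimator is
$$H_\theta^y(x,x',\boldsymbol\omega)=\hat c_{j_0}\,Q_{j_0}(y^{(j_0)};\omega_{j_0})+\mathbf 1\{J>j_0\}\,\mu_J^{-1}\,\hat c_{J-1}\,\iota_J(\omega_J)\,S_J. \tag{11}$$
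Only levels up to $j_0\vee J$ are generated. The cost is therefore at most a constant times
$$\mathcal L=\sum_{j\le j_0\vee J}\big(|\omega_j|+|\omega_j'|+|\omega_j''|\big).$$
Both $\mathcal L$ and the set of reading times are functions of $\boldsymbol\omega$ and $|x'-x|$ alone. The next result is proved in Appendix C.

**Theorem 4.1.** *Assume (A1). There is a function $\mathcal B:\mathsf C_1\to[1,\infty)$, with $\mathcal B(y)\ge e^{\|y\|}$ and with all moments finite under $\mathbb W$, such that the following hold for all $\theta$, $x$, $x'$ and every $y\in\mathsf C_1$.*

*(i) $\mathbb E\,H_\theta^y(x,x',\boldsymbol\omega)=c(y)\,q_\theta^y(x,x')$, and $1\le c(y)\le\mathcal B(y)$.*

*(ii) $0<H_\theta^y(x,x',\boldsymbol\omega)\le\mathcal B(y)\,g_2(x'-x)$.*

*(iii) $\|\mathcal L\|_r\le C_r(1+|x'-x|^2)$ for every $r\ge1$.*

*(iv) $H_\theta^y$ is continuously differentiable in $\theta$, and $|\nabla_\theta\log H_\theta^y|\le\mathcal B(y)\,\mathcal L$.*

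### 4.4 Particle Approximation

In [4], a particle is an end point together with a Wiener path, whose law does not depend on the starting point. The seed $\boldsymbol\omega$ has the same property and can take the place of that path. For $u=(x',\boldsymbol\omega)$ write
$$H_k(x,u)=H_\theta^{\mathbf y_k}(x,x',\boldsymbol\omega),\qquad \Lambda_k(x,u)=\nabla_\theta\log H_k(x,u).$$

---

**Algorithm 1.** Filtering and score estimation without discretization.

1. For $i\in\{1,\dots,N\}$ set $x_0^i=x_*$ and $F_0^i=0$. Set $\Gamma_0=1$ and $k=0$.
2. Independently for each $i$, draw $z_k^i$ from $g_2(\cdot-x_k^i)$ and a new seed $\boldsymbol\omega_k^i$. Put $u_k^i=(z_k^i,\boldsymbol\omega_k^i)$ and
$$G_k^i=\frac{H_k(x_k^i,u_k^i)}{g_2(z_k^i-x_k^i)},\qquad \Gamma_{k+1}=\frac{\Gamma_k}N\sum_iG_k^i,\qquad \pi_{k+1}^N=\frac{\sum_iG_k^i\,\delta_{z_k^i}}{\sum_iG_k^i}.$$
3. Estimate the score by $\mathcal S_{k+1}^N=\sum_iG_k^i\widetilde F_k(u_k^i)\big/\sum_iG_k^i$, where
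$$\widetilde F_k(u)=\frac{\sum_jH_k(x_k^j,u)\,\{F_k^j+\Lambda_k(x_k^j,u)\}}{\sum_jH_k(x_k^j,u)}.$$
4. Draw $N$ pairs $(x_{k+1}^i,F_{k+1}^i)$ independently from the pairs $(z_k^j,\widetilde F_k(u_k^j))$, with probabilities proportional to $G_k^j$. Increase $k$ by one and go to 2.

---

Step 3 and the variables $F_k^i$ can be omitted if the score is not wanted. The following is proved in Appendix D.

**Theorem 4.2.** *Assume (A1).*

*(i) For every $y\in\mathsf C_T$, $N\in\mathbb N$ and bounded measurable $\varphi$,*
$$\mathbb E\big[\Gamma_T\,\pi_T^N(\varphi)\big]=\gamma_T^y(\varphi)\prod_{k=0}^{T-1}c(\mathbf y_k).$$
*Without Step 3, the expected cost per unit time is at most $CN$, where $C$ does not depend on $y$, $\theta$ or the time.*

*(ii) Let $Y$ be generated by (1) with any parameter in $\Theta$. For every $(r,T)\in[1,\infty)\times\mathbb N$ there is $C<\infty$ such that, for all $\theta$ and $N$,*
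$$\mathbb E\Big[\big|\mathcal S_T^N-\nabla_\theta\log\gamma_T^Y(1)\big|^r\Big]^{1/r}\le\frac C{\sqrt N}.$$
*The expected cost of computing $\mathcal S_T^N$ is at most $CN^2$. Both expectations are over the data and the particles.*

### 4.5 Discussion of Algorithm 1

The mean square error bound stated in [4] for step size $\Delta_l$ is $C(1/N+\Delta_l)$, with the proof deferred. Theorem 4.2 has no second term. A mean square error of $\mathcal O(\epsilon^2)$ therefore costs $\mathcal O(\epsilon^{-4})$. For non-constant $\sigma$, the costs conjectured in [4] for the path-space method are $\mathcal O(\epsilon^{-6})$, or $\mathcal O(\epsilon^{-4(1+\rho)})$ with $\rho>0$ for its multilevel version.

By part (i), $\Gamma_T$ is positive and unbiased for the likelihood up to a factor free of $\theta$. A pseudo-marginal Metropolis-Hastings chain that uses $\Gamma_T$ thus has the exact posterior, given the whole continuous record, as the $\theta$-marginal of its invariant law. Each iteration reads $\mathcal O(NT)$ values in expectation.

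The results are theoretical, and we report no simulations. The constants $n_0$ and $\kappa_j$ were chosen for short proofs and are large. The constant in Theorem 4.2(ii) depends on $T$. Assumption (A1) asks for more smoothness in $x$ than the standing assumption of [4].

**Remark 4.1.** If a number $R\ge\|y\|$ is supplied with the data, both obstructions of Section 3 vanish. In (9), take $v=\mathbf y_k$, replace the exponential by $e^{h(x')^*v_1}$, and use the least $j\ge j_0$ with $2^j\ge R$. By Lemma C.3 and (15) below, this is a positive unbiased estimator of $q^{\mathbf y_k}$, bounded by a known multiple of $g_2$. Rejection sampling in (3) then gives exact draws from $\pi_T^y$.

## Appendix A. Derivation of (5) and (6)

This is the classical parametrix argument [12].

A derivative of $m_\tau$ of order $i\le2$ in $x$ and at most one in $\theta$ equals $\tau^{-i/2}m_\tau$ times a polynomial in $(x'-x)/\sqrt\tau$ with bounded coefficients. Such polynomials are absorbed by the bound
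$$m_\tau(x,x')\le Ce^{-|x'-x|^2/(4\bar a\tau)}g_\tau(x'-x).$$
The coefficients of orders two, one and zero in $K_{s,t}$ are $\mathcal O(|x'-x|)$, $\mathcal O(R)$ and $\mathcal O(R^2)$, and so are their $\theta$-gradients. This proves (5).

Let $\varphi$ be continuous with compact support and put $u(r,x)=\int m_{t-r}(x,x')\varphi(x')\,dx'$. Then $u(r,\cdot)\to\varphi$ uniformly as $r\uparrow t$. Also $\partial_\tau m_\tau=\frac12\mathrm{Tr}[a(x')\nabla_x^2m_\tau]$. Apply Itô's formula on $[s,t-\varepsilon]$ to the product of $u(r,X_r)$ and the exponential in the definition of $P_{s,r}$. Taking expectations and letting $\varepsilon\downarrow0$ gives
$$P_{s,t}\varphi=u(s,\cdot)+\int_s^tP_{s,r}K_{r,t}\varphi\,dr.$$
By (5), the $k$-fold space-time convolution of $|K|$, integrated also over its initial time, contributes a factor of at most $C(R)^k/\Gamma(1+k/2)$. Iteration therefore gives (6), and the series is dominated by a multiple of $g_\tau(x'-x)$.

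Each term of the series is $g_\tau(x'-x)$ times a time integral of a Brownian bridge expectation, as in (7). By dominated convergence, $p_I^v$ is continuous in $(x,x')$. Hence the Chapman-Kolmogorov equation holds at every point.

## Appendix B. Proofs for Section 3

### B.1 Technical Results

Fix a unit vector $e\in\mathbb R^{d_y}$ and put $f=e^*h$.

**Lemma B.1.** *Fix $y\in\mathsf C_T$ and $K<\infty$. Let $s\in[0,T)$ and $|\lambda|\ge1$. Let $\psi:[0,T]\to[0,1]$ be continuous, vanish on $[0,s]\cup\{T\}$, and satisfy $\int_s^T(1-\psi_t)\,dt\le K\lambda^{-2}$. Then*
$$Z_{0,T}(y+\lambda\psi e)=\Xi\,\exp\{\lambda(f(X_s)-f(X_T))\},$$
*where $\Xi>0$ and $\mathbb E[\Xi+\Xi^{-1}]\le C$. The constant does not depend on $s$, $\lambda$ or $\psi$.*

*Proof.* By (2), the identity holds with
$$\Xi=Z_{0,T}(y)\exp\Big\{\lambda\int_s^T(1-\psi_t)\,df(X_t)\Big\}.$$
The finite-variation part of the last exponent is bounded by $C|\lambda|\int_s^T(1-\psi)\le CK$. Its martingale part has quadratic variation at most $C\lambda^2\int_s^T(1-\psi)^2\le CK$. For fixed $y$, the exponent of $Z_{0,T}(y)$ is also a bounded variable plus a continuous martingale with bounded quadratic variation. The moment bound follows from the exponential supermartingale inequality. ∎

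**Lemma B.2.** *Let $\mathsf G\subset\mathsf C_T$ have $\mathbb W(\mathsf G)=1$. There is $y$ such that $y+\lambda\psi e\in\mathsf G$ for every integer $\lambda$ and every continuous piecewise linear $\psi$ with $\psi_0=0$ whose break points, and values at them, are rational.*

*Proof.* There are countably many such shifts, and each preserves null sets by the Cameron-Martin theorem. ∎

We also use the standard fact that, under (A1), $X_T$ and $(X_s,X_T)$ for $0<s<T$ give positive probability to every non-empty open set.

### B.2 Proof of Theorem 3.1

Choose $e$ so that $\Omega=\sup f-\inf f>0$, and let $O=\{f>\inf f+\Omega/2\}$. Suppose the algorithm exists. Take $y$ from Lemma B.2, with $\mathsf G$ the set of paths at which it stops almost surely and has error at most $\varepsilon$.

On input $y$ the algorithm reads finitely many values. So there is a rational $s\in(0,T)$ such that the probability $\varepsilon'$ of reading in the open interval $(s,T)$ is less than $1-2\varepsilon$. For $\lambda\in\mathbb N$ let
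$$\psi_t=\min\{1,\lambda^2\,\mathrm{dist}(t,[0,s]\cup\{T\})\},\qquad y^\pm=y\pm\lambda\psi e.$$
If the run on $y$ does not read in $(s,T)$, the runs on $y^+$ and $y^-$ with the same seed coincide with it. Therefore
$$\big|\pi_T^{y^+}(O)-\pi_T^{y^-}(O)\big|\le2\varepsilon+\varepsilon'<1\quad\text{for all }\lambda\in\mathbb N. \tag{12}$$

On $\{X_T\in O\}$ we have $f(X_s)-f(X_T)\le\Omega/2$. Lemma B.1 with $K=2$ gives $\gamma_T^{y^+}(O)\le Ce^{\lambda\Omega/2}$. The event $E=\{f(X_s)-f(X_T)>3\Omega/4\}$ has positive probability. By Cauchy-Schwarz, $\mathbb E[\Xi\mathbf 1_E]\ge\mathbb P(E)^2/\mathbb E[\Xi^{-1}]$. Thus $\gamma_T^{y^+}(1)\ge C^{-1}e^{3\lambda\Omega/4}$, and $\pi_T^{y^+}(O)\to0$ as $\lambda\to\infty$.

The same argument with the signs reversed gives $\pi_T^{y^-}(O^c)\to0$. This contradicts (12). ∎

### B.3 Proof of Theorem 3.2

Choose $\eta'>\eta$ and $e$ such that $O=\{x:f(x)>f(x_*)+\eta'\}$ is not empty. Suppose the algorithm exists. Take $y$ from Lemma B.2, with $\mathsf G$ the set of paths at which it stops almost surely and (4) holds.

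Let $\mathcal T$ be the set of times read on input $y$. Since $c(y)\gamma_T^y(O)>0$, there is $n\ge1$ such that, for the run on $y$,
$$\delta:=\mathbb E\big[\mathsf w\,\mathbf 1_O(\widehat X)\,\mathbf 1\{\#\mathcal T\le n\}\big]>0.$$
For $\lambda\in\mathbb N$, divide $[0,T]$ into $\lambda^2$ equal closed intervals. Any set of at most $n$ times is covered by one of the $\lambda^{2n}$ ordered $n$-tuples of these intervals. So for some tuple, with union $E$,
$$\mathbb E\big[\mathsf w\,\mathbf 1_O(\widehat X)\,\mathbf 1\{\mathcal T\subset E\}\big]\ge\delta\lambda^{-2n}.$$

Let $\psi_t=\min\{1,\lambda^2\,\mathrm{dist}(t,E\cup\{0,T\})/T\}$ and $y'=y+\lambda\psi e$. On $\{\mathcal T\subset E\}$ the runs on $y$ and $y'$ coincide. Elsewhere the run on $y'$ has non-negative weight. Hence
$$c(y')\,\gamma_T^{y'}(O)\ge\delta\lambda^{-2n}.$$
On the other hand, $\int_0^T(1-\psi_t)\,dt\le(2n+1)T\lambda^{-2}$. Lemma B.1 with $s=0$ gives $\gamma_T^{y'}(O)\le Ce^{-\eta'\lambda}$, and $c(y')\le Ce^{\eta\lambda}$. So $\delta\lambda^{-2n}\le Ce^{-(\eta'-\eta)\lambda}$ for all $\lambda\in\mathbb N$, which is false. ∎

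## Appendix C. Analysis of the Estimator

### C.1 Technical Results

**Lemma C.1.** *Let $|v|\le R$ with $R\ge1$, let $\tau=|I|$, and suppose $\delta:=4C_0R\sqrt\tau\le1/2$. For all $x,x'$,*
$$\mathbb E\hat p_I^v=p_I^v,\qquad|\hat p_I^v-m_\tau|\le C_0\delta\,g_\tau(x'-x),\qquad|\nabla_\theta\hat p_I^v|\le2C_0\,g_\tau(x'-x).$$
*In particular, $p_I^v$ and $|\hat p_I^v|$ are at most $2C_0\,g_\tau(x'-x)$.*

*Proof.* The density of the gap $\tau U_i^2$, at its realized value, is $1/(2\tau U_i)$. Given the times, $(z_1,\dots,z_k)$ has density
$$g_{s_1-s}(z_1-x)\prod_{i=1}^kg_{s_{i+1}-s_i}(z_{i+1}-z_i)\Big/g_\tau(x'-x).$$
Since the order $k$ has probability $2^{-k}$, (7) is an importance sampling estimator of (6).

As $R^2\tau\le1$, (5) bounds each factor of the product in (7), and its $\theta$-gradient, by $4\tau U_i\,C_0R/(\sqrt\tau U_i)=\delta$. The stated bounds follow from $\delta^k\le\delta$ and $(k+1)\delta^k\le1$. ∎

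In the next two lemmas the level $j$ is fixed, $n=n_j$, $L_m=\#\mathcal P_m$ and $L=\#\mathcal P$.

**Lemma C.2.** *For every $m$,*
$$\sum_{I\in\mathcal P_m}\rho_I^2\ge4(1+\log C_1)(L_m-n). \tag{13}$$
*The bisection stops almost surely, and $\mathbb Ee^L\le(eC_1)^n$.*

*Proof.* If $I$ is split into $I_1$ and $I_2$, the triangle inequality gives
$$\rho_{I_1}+\rho_{I_2}\ge\sqrt2\,\rho_I\ge\rho_I+(\sqrt2-1)A.$$
Suppose a cell of $\mathcal P_0$ has been cut into $i\ge2$ pieces. Its own $\rho$ exceeded $A$, and $i-1$ splits were made. So the sum of $\rho_I$ over the pieces is at least $i(\sqrt2-1)A$. By Cauchy-Schwarz the sum of squares is at least $i(\sqrt2-1)^2A^2\ge iA^2/6$. Summing over such cells gives (13).

The ratio of the centred Gaussian densities with variances $2|I|$ and $|I|$ per coordinate, at $\beta[I]$, is $2^{-d/2}e^{\rho_I^2/4}$. By the Chapman-Kolmogorov equation, the product of these ratios over $\mathcal P_m$ is a martingale in $m$ with mean $2^{-d/2}$. By (13) and $2^{d/2}\le C_1$, that product is at least $C_1^{-n}e^{L_m-n}$. Hence $\mathbb Ee^{L_m}\le(eC_1)^n$, and monotone convergence completes the proof. ∎

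**Lemma C.3.** *Let $v$ be piecewise continuous with $|v|\le2^{j+1}$, and let $|x'-x|^2\le Dn$. Let $\widehat\Xi$ be the product over $\mathcal P$ in (9). Let $\Xi_m$ be the same product over $\mathcal P_m$, with $p_I^v$ in place of $\hat p_I^v$. Then*
$$(\epsilon_0^2/2)^L\le\widehat\Xi\le C_1^ne^{-|x'-x|^2/(8\bar a)},\qquad|\nabla_\theta\log\widehat\Xi|\le\frac{4C_0}{\epsilon_0}L,\qquad\mathbb E\big[\widehat\Xi\mid\xi_{t_0},\dots,\xi_{t_n}\big]=\Xi_0.$$

*Proof.* Every interval that occurs has $|I|\le1/n$. So Lemma C.1 applies with $\delta\le8C_0/\sqrt{n_0}\le\epsilon_0/(2C_0)$.

For $I\in\mathcal P$ we have $|\xi[I]|\le(\sqrt D+2\sqrt{\bar a}A)\sqrt{|I|}$. By (8) and Lemma C.1,
$$\hat p_I^v\ge\tfrac12\epsilon_0\,g_{|I|}(\xi[I])\ge\tfrac12\epsilon_0^2\,g_{2|I|}(\xi[I]).$$
This gives the lower bound and the gradient bound.

Next, $2C_0\,g_\tau(z)/g_{2\tau}(z)=C_1e^{-|z|^2/(8\bar a\tau)}$. The increments of $\beta$ over a partition sum to zero, so
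$$\sum_{I\in\mathcal P_m}\frac{|\xi[I]|^2}{|I|}=|x'-x|^2+4\bar a\sum_{I\in\mathcal P_m}\rho_I^2.$$
With Lemma C.1 and (13), this yields
$$\Xi_m\le C_1^{L_m}\exp\Big\{-\frac{|x'-x|^2}{8\bar a}-\frac12\sum_{I\in\mathcal P_m}\rho_I^2\Big\}\le C_1^ne^{-|x'-x|^2/(8\bar a)}.$$
The same calculation applies to $\widehat\Xi$.

Given $\xi$ at the points of $\mathcal P_m$, its values at the new midpoints are independent. On $I=[s,t]$ the midpoint value has density $g_{|I|}(z-\xi_s)\,g_{|I|}(\xi_t-z)/g_{2|I|}(\xi[I])$. The Chapman-Kolmogorov equation for $p^v$ then shows that $\Xi_m$ is a martingale. It is bounded and eventually constant. By Lemma C.1 and the independence of the variables used on different intervals, its limit is $\mathbb E[\widehat\Xi\mid\beta]$. The last claim follows. ∎

### C.2 Proof of Proposition 4.1

Lemma C.2 gives $\mathbb P(L>n\log(eC_1)+t)\le e^{-t}$, so $\|L\|_r\le C_rn$. Given $L$, the variable $|\omega|$ is a sum of $L$ geometric variables. Minkowski's inequality gives the moment bound.

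On a level-$j$ cell, $Z_{t_{i-1},t_i}(w)$ equals $\exp\{h(X_{t_i})^*(w_{t_i}-w_{t_{i-1}})\}$ times the exponential that defines $P_{t_{i-1},t_i}$. With $x_0=x$ and $x_n=x'$, it follows that
$$q^w(x,x')=\int\prod_{i=1}^ne^{h(x_i)^*(w_{t_i}-w_{t_{i-1}})}\,p^v_{[t_{i-1},t_i]}(x_{i-1},x_i)\,dx_1\cdots dx_{n-1}.$$
The vector $(\xi_{t_1},\dots,\xi_{t_{n-1}})$ has density $\prod_ig_{2/n}(x_i-x_{i-1})/g_2(x'-x)$. Lemma C.3 now gives (i), (ii) and (iv).

If $\chi(\omega)>0$, then $|\zeta_1|\le A\sqrt n/2$. So $|\beta[I]|\le|\zeta[I]|+|\zeta_1|/n\le A/\sqrt n$ for every $I\in\mathcal P_0$. Nothing is bisected, $L=n$, and (iii) follows. ∎

### C.3 Proof of Theorem 4.1

Write $g=g_2(x'-x)$, $\ell=\ell(y)$ and $q_j=q^{y^{(j)}}(x,x')$.

*Positivity.* A $j$-tame path has $V_j\le2^{j+1}n_j$. By Proposition 4.1(ii), (iii) and the choice of $\kappa_j$, for $j>j_0$,
$$0\le\chi(\omega_j')\,Q_j(w;\omega_j)\le\tfrac12\kappa_j\,Q_j(y^{(j)};\omega_j'),\qquad w\in\{y^{(j)},y^{(j-1)}\}. \tag{14}$$
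So $S_j$ lies between $\frac12$ and $\frac32$ times $\kappa_jQ_j(y^{(j)};\omega_j')$. Hence $H_\theta^y>0$.

*Mean.* The difference in braces in $S_j$ vanishes when $\iota_j(\omega_j)=0$. Using independence and $\mathbb E\chi=1$,
$$\mathbb E\big[\hat c_{j-1}\iota_j(\omega_j)S_j\big]=c_{j-1}\big(\kappa_j\,\mathbb E[\iota_j]\,q_j+q_j-q_{j-1}\big)=c_jq_j-c_{j-1}q_{j-1}.$$
The first term of (11) has mean $c_{j_0}q_{j_0}$. The sum over $j>j_0$ telescopes and its terms vanish for $j>\ell$. The total is $c(y)q^y(x,x')$.

*Upper bound.* We have $\log\kappa_j\le C8^j$, and $\iota_j\equiv0$ for $j>\ell$. So $c(y)$ and every $\hat c_j$ are at most $\exp\{C8^\ell\}$. The second term of (11) vanishes unless $J\le\ell$. By (14) and Proposition 4.1(ii), it is at most $\exp\{C8^\ell\}\,g$.

For the first term, if $j_0\ge1$ then $|x'-x|^2>Dn_{j_0}/4$. By the choice of $D$,
$$C_1^{n_{j_0}}e^{-|x'-x|^2/(8\bar a)}\le e^{-n_{j_0}}\qquad(j_0\ge1). \tag{15}$$
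The projections are $1$-Lipschitz, so $V_j(y^{(j)})$ and $V_j(y^{(j-1)})$ are at most $V_j(y)$. Including the case $j_0=0$, we obtain
$$Q_{j_0}(y^{(j_0)};\omega_{j_0})\le(eC_1)^{n_0}e^{\mathcal V(y)}g,\qquad\mathcal V(y)=\sup_{j\ge0}\big(\bar hV_j(y)-n_j\big)_+.$$
Uniform continuity gives $V_j(y)/n_j\to0$, so $\mathcal V(y)<\infty$. Thus (i) and (ii) hold with
$$\mathcal B(y)=\exp\big\{C8^{\ell(y)}+\mathcal V(y)+\|y\|\big\}.$$

*Moments of $\mathcal B$.* The Gaussian tail of the Brownian maximum gives $\mathbb W(\ell>j)\le Cn_j\exp\{-16^j/C\}$. Hence $\exp\{8^\ell\}$ has all moments. For $r>0$ and a standard Gaussian vector $\mathsf n$,
$$\int e^{r(\bar hV_j-n_j)}\,d\mathbb W=\Big(e^{-r}\,\mathbb E\,e^{r\bar h|\mathsf n|/\sqrt{n_j}}\Big)^{n_j}.$$
This is at most $e^{-rn_j/2}$ for large $j$, and so is summable. Hence $e^{\mathcal V}$ has all moments, as does $e^{\|y\|}$.

*Cost.* Condition on $J$ and apply Proposition 4.1. This gives $\|\mathcal L\|_r\le C_r\|4^{j_0\vee J}\|_r\le C_r(1+|x'-x|^2)$.

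*Gradient.* In (11) only the factors $Q_j$ depend on $\theta$. Since $V_j(y)\le2\|y\|n_j$ and a level-$j$ seed has $|\omega|\ge n_j$, Proposition 4.1(iv) bounds each of their logarithmic gradients by $C(1+\|y\|)\mathcal L$. By (14), $|\nabla_\theta S_j|/S_j$ is at most four times this bound. Part (iv) follows on enlarging the constant in $\mathcal B$. ∎

## Appendix D. $\mathbb L_r$ Bound for the Particle Approximation

### D.1 Formulation

Fix $y\in\mathsf C_T$ and $r\ge2$. Until the last step, expectations are over the particles only. Put $\overline{\mathcal B}=\prod_{k<T}\mathcal B(\mathbf y_k)$ and $\bar c=\prod_{k<T}c(\mathbf y_k)$. We write $\lesssim$ for an inequality up to a factor $C\overline{\mathcal B}^{\,C}$, where $C$ does not depend on $y$, $\theta$ or $N$.

Let $du$ be the product of Lebesgue measure in $x'$ and the law of $\boldsymbol\omega$. Theorem 4.1 gives
$$G_k^i\lesssim1,\qquad\Gamma_k\lesssim1,\qquad\sup_x\int H_k(x,u)\big(1+|\Lambda_k(x,u)|^r\big)du\lesssim1. \tag{16}$$
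Define $\phi_T=1$ and $\phi_k(x)=\int H_k(x,u)\phi_{k+1}(x')\,du$. The bounds of Theorem 4.1 are uniform in $\theta$, so we may differentiate under the integral:
$$\nabla_\theta\phi_k(x)=\int H_k(x,u)\big\{\Lambda_k(x,u)\phi_{k+1}(x')+\nabla_\theta\phi_{k+1}(x')\big\}du.$$
Thus $\phi_k+|\nabla_\theta\phi_k|\lesssim1$. By (3), $\phi_0(x_*)=\bar c\,\gamma_T^y(1)$. Since $\bar c$ is free of $\theta$, the score equals $\nabla_\theta\phi_0(x_*)/\phi_0(x_*)$.

Jensen's inequality in (2) gives $\gamma_T^y(1)\ge e^{-C(1+\|y\|)}$. As $\bar c\ge1$ and $\overline{\mathcal B}\ge e^{\|y\|}$, we have $1/\phi_0(x_*)\lesssim1$.

Let $\mathcal F_k$ be generated by the algorithm up to the start of Step 2 at time $k$. For non-negative or integrable $\Phi$,
$$\mathbb E\Big[\sum_iG_k^i\,\Phi(u_k^i)\,\Big|\,\mathcal F_k\Big]=\int\sum_jH_k(x_k^j,u)\,\Phi(u)\,du. \tag{17}$$
The sum on the right is the denominator of $\widetilde F_k(u)$.

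### D.2 Technical Results

**Lemma D.1.** *For $k\le T$, $\nu_k:=\mathbb E\big[\Gamma_kN^{-1}\sum_i(1+|F_k^i|^r)\big]\lesssim1$.*

*Proof.* Average over the resampling step, apply (17), and use Jensen's inequality in the definition of $\widetilde F_k$:
$$\nu_{k+1}=\mathbb E\Big[\frac{\Gamma_k}N\sum_iG_k^i\big(1+|\widetilde F_k(u_k^i)|^r\big)\Big]\le\mathbb E\Big[\frac{\Gamma_k}N\sum_j\int H_k(x_k^j,u)\big(1+|F_k^j+\Lambda_k(x_k^j,u)|^r\big)du\Big].$$
By (16), $\nu_{k+1}\lesssim\nu_k$. Also $\nu_0=1$. ∎

**Lemma D.2.** *We have $\mathbb E\Gamma_T=\phi_0(x_*)$ and*
$$\|\Gamma_T-\phi_0(x_*)\|_r+\|\Gamma_T\mathcal S_T^N-\nabla_\theta\phi_0(x_*)\|_r\lesssim N^{-1/2}.$$

*Proof.* Put $\Psi_k(x,F)=\big(\phi_k(x),\ \phi_k(x)F+\nabla_\theta\phi_k(x)\big)$ and
$$M_k=\frac{\Gamma_k}N\sum_i\Psi_k(x_k^i,F_k^i),\qquad M_{k+1/2}=\frac{\Gamma_k}N\sum_iG_k^i\,\Psi_{k+1}\big(z_k^i,\widetilde F_k(u_k^i)\big).$$
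By (17) and the recursions for $\phi_k$ and $\nabla_\theta\phi_k$, we have $\mathbb E[M_{k+1/2}\mid\mathcal F_k]=M_k$. The mean of $M_{k+1}$ given everything before Step 4 is $M_{k+1/2}$. So $M$ is a martingale, with
$$M_0=(\phi_0(x_*),\nabla_\theta\phi_0(x_*)),\qquad M_{T-1/2}=(\Gamma_T,\Gamma_T\mathcal S_T^N).$$

Each increment is a centred average of $N$ conditionally independent terms. By (16), the $r$-th power of the norm of the $i$-th term is $\lesssim\Gamma_kG_k^i(1+|\widetilde F_k(u_k^i)|^r)$ in $M_{k+1/2}$, and $\lesssim\Gamma_{k+1}(1+|F_{k+1}^i|^r)$ in $M_{k+1}$. By the Marcinkiewicz-Zygmund inequality, both increments have $r$-th moment $\lesssim N^{-r/2}\nu_{k+1}$. Apply Lemma D.1 and sum over the increments. ∎

### D.3 Proof of Theorem 4.2

The identity in (i) is the martingale property of the first component of $M$, with $\phi_T=\varphi$ in place of $1$. The cost bound in (i) follows from Theorem 4.1(iii), because $z_k^i-x_k^i$ has density $g_2$ and is independent of $\boldsymbol\omega_k^i$.

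For (ii), let $E_T=\{\Gamma_T\ge\mathbb E\Gamma_T/2\}$. Lemma D.2 and $1/\phi_0(x_*)\lesssim1$ give
$$\big\|\big(\mathcal S_T^N-\nabla_\theta\log\gamma_T^y(1)\big)\mathbf 1_{E_T}\big\|_r\lesssim N^{-1/2}.$$
Lemma D.2 holds for every exponent, so $\mathbb P(E_T^c)\lesssim N^{-s}$ for every fixed $s>0$.

On $E_T^c$ a crude bound suffices. Every particle position is within $\sum_{k,i}|z_k^i-x_k^i|$ of $x_*$. This is a sum of $NT$ Gaussian norms, so each of its $\mathbb L_s$ norms is $\mathcal O(N)$. The estimate $\mathcal S_T^N$ is formed from convex combinations, so
$$|\mathcal S_T^N|\le\sum_{k,i,j}|\Lambda_k(x_k^j,u_k^i)|.$$
The seed $\boldsymbol\omega_k^i$ is independent of $(x_k^j,z_k^i)$. Theorem 4.1(iii) and (iv) therefore give $\|\mathcal S_T^N\|_{2r}\lesssim N^4$. The score itself is $\lesssim1$. By Cauchy-Schwarz, the contribution of $E_T^c$ is also $\lesssim N^{-1/2}$.

For the cost, let $e_k=N^{-1}\sum_i|x_k^i-x_*|^2$. By Theorem 4.1(iii), the expected cost at time $k$ given $\mathcal F_k$ is at most $CN^2(1+e_k)$. As in Lemma D.1, identity (17) and Theorem 4.1(ii) give $\mathbb E[\Gamma_ke_k]\lesssim1$. With $E_k$ defined for the horizon $k$, it follows that $\mathbb E[e_k\mathbf 1_{E_k}]\lesssim1$. Also
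$$\mathbb E[e_k\mathbf 1_{E_k^c}]\le CN^2\,\mathbb P(E_k^c)^{1/2}\lesssim1.$$
So the expected cost is $\lesssim N^2$.

It remains to integrate over the data. The law of $Y$ has a density in $\mathbb L_2(\mathbb W)$, with squared norm at most $e^{\bar h^2T}$. By Theorem 4.1, $\overline{\mathcal B}$ then has all moments under that law. This proves (ii) for $r\ge2$, and hence for all $r\ge1$. ∎

## References

[1] Andersson, P. & Kohatsu-Higa, A. (2017). Unbiased simulation of stochastic differential equations using parametrix expansions. *Bernoulli*, **23**, 2028–2057.

[2] Bain, A. & Crisan, D. (2009). *Fundamentals of Stochastic Filtering*. Springer.

[3] Bally, V. & Kohatsu-Higa, A. (2015). A probabilistic interpretation of the parametrix method. *Ann. Appl. Probab.*, **25**, 3095–3138.

[4] Beskos, A., Crisan, D., Jasra, A., Kantas, N. & Ruzayqat, H. (2020). Score-based parameter estimation for a class of continuous-time state space models. arXiv:2008.07803.

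[5] Beskos, A., Papaspiliopoulos, O., Roberts, G. O. & Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Statist. Soc. B*, **68**, 333–382.

[6] Blanchet, J., Jin, J. & Liu, H. (2026). Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.

[7] Blanchet, J. & Zhang, F. (2017). Exact simulation for multivariate Itô diffusions. arXiv:1706.05124.

[8] Clark, J. M. C. & Crisan, D. (2005). On a robust version of the integral representation formula of nonlinear filtering. *Probab. Theory Related Fields*, **133**, 43–56.

[9] Del Moral, P., Doucet, A. & Singh, S. S. (2010). A backward particle interpretation of Feynman-Kac formulae. *M2AN*, **44**, 947–975.

[10] Fearnhead, P., Papaspiliopoulos, O. & Roberts, G. O. (2008). Particle filters for partially observed diffusions. *J. R. Statist. Soc. B*, **70**, 755–777.

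[11] Fearnhead, P., Papaspiliopoulos, O., Roberts, G. O. & Stuart, A. (2010). Random-weight particle filtering of continuous time processes. *J. R. Statist. Soc. B*, **72**, 497–512.

[12] Friedman, A. (1964). *Partial Differential Equations of Parabolic Type*. Prentice-Hall.

[13] Jacob, P. E. & Thiery, A. H. (2015). On nonnegative unbiased estimators. *Ann. Statist.*, **43**, 769–784.

[14] Jasra, A., Yu, F. & Heng, J. (2020). Multilevel particle filters for the non-linear filtering problem in continuous time. *Stat. Comput.*, **30**, 1381–1402.

[15] Keane, M. S. & O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*, **4**, 213–219.

[16] Martin, A., Étienne, M.-P., Gloaguen, P., Le Corff, S. & Olsson, J. (2020). Backward importance sampling for online estimation of state space models. arXiv:2002.05438.

[17] Rhee, C.-H. & Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, **63**, 1026–1043.

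[18] Ruzayqat, H. & Jasra, A. (2020). Unbiased estimation of the solution to Zakai's equation. *Monte Carlo Methods Appl.*, **26**, 113–129.
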